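# Coverage Error of Bootstrap Uniform Confidence Bands for Quantile Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform confidence bands for quantile treatment effects are commonly calibrated by the nonparametric bootstrap, on the strength of first-order theory. This paper determines their coverage error in the sharp regression discontinuity design (RDD), with or without covariate adjustment by balancing weights. With sample size $n$, bandwidth $h$ and any fixed number of replications, the error contains a strictly positive term of exact order $(nh)^{-1/4}$. The bootstrap creates this term: the estimator itself is Gaussian to a higher order. We express its coefficient through a Bessel process and derive the coverage-optimal bandwidth. For local quadratic fits, that bandwidth is of order $n^{-5/29}$, larger than the bandwidths in current use. We then remove the term, with no additional tuning parameter, by comparing complementary half-samples. The same over-coverage occurs in the classical bootstrap band for a single quantile function, and the same remedy applies.

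## 1 Introduction

Researchers who report quantile treatment effects usually attach a uniform confidence band and obtain its critical value by resampling. The justification goes back to Bickel and Freedman (1981) and now covers general quantile regression processes (Belloni et al., 2019). For RDDs, uniform inference is developed by Qu and Yoon (2019), by Chiang, Hsu and Sasaki (2019) and, with covariates, by Ma, Sasaki and Yu (2026, MSY). These results show that coverage converges to its nominal level. They do not give the exact order or the sign of the error.

The question matters in RDDs, where the effective sample size $N=nh$ is small and the bandwidth should be chosen with inference in mind. Calonico, Cattaneo and Farrell (2018, 2020) answer it for mean effects. For quantile methods, Huang and Zhan (2022) and MSY leave coverage-optimal bandwidth selection open. The simulations of MSY suggest a systematic error: all twelve of their nominal 90% bands have coverage between 93.5% and 96.8%.

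This paper establishes three results. First, the estimated quantile effect process can be coupled with a Gaussian process to within $N^{-1/3}$, up to logarithms. A bootstrap replicate equals an independent copy of that process plus a rapidly oscillating noise of size $N^{-1/4}$. Second, for local polynomial order $p$, the bootstrap band has coverage
$$
1-\alpha+\mathscr A\,(nh)^{-1/4}-\mathscr D\,nh^{2p+3}+\text{smaller terms},
$$
where $\mathscr A>0$ for every design satisfying our assumptions. This determines the coverage-optimal bandwidth. Third, a band calibrated by differences between complementary half-samples has no term of order $N^{-1/4}$.

The mechanism is visible in a uniform sample with quantile function $Q_n$. A bootstrap quantile function can be written as $Q_n\circ Q_n'$, where $Q_n'$ is an independent copy of $Q_n$. With $\mathbb Q_n(\tau):=\sqrt n\{Q_n(\tau)-\tau\}$, and $\mathbb Q_n'$ defined likewise,
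$$
\sqrt n\{Q_n(Q_n'(\tau))-Q_n(\tau)\}=\mathbb Q_n'(\tau)+\bigl\{\mathbb Q_n(\tau+n^{-1/2}\mathbb Q'_n(\tau))-\mathbb Q_n(\tau)\bigr\}.
$$
The last term is nearly centered, has size $n^{-1/4}$, and renews itself over distances $n^{-1/2}$. Over such distances, $\mathbb Q_n'$ also falls from its maximum by about $n^{-1/4}$. The supremum therefore selects favorable values of the noise, and the critical value is too large.

Terms of order $n^{-1/4}$ are familiar at a single quantile. They appear in the Bahadur remainder (Kiefer, 1967; Knight, 2002) and in the conditional bootstrap distribution (Singh, 1981; De Angelis, Hall and Young, 1993). For a sample quantile they average out of the coverage probability, leaving an error of order $n^{-1/2}$ (Falk and Kaufmann, 1991). We show that they do not average out of a uniform band.

Portnoy (2012) gives a nearly root-$n$ Gaussian approximation for correctly specified quantile regression with a fixed design. Franguridi, Gafarov and Wüthrich (2021) couple quantile sample moments by reduction to univariate empirical processes. Our rate is slower than Portnoy's, but our approximation allows estimated weights and smoothing bias, and it holds jointly with the resampled estimators. Our use of the Bessel process follows Asmussen, Glynn and Pitman (1995), who study the discretized maximum of Brownian motion. Complementary half-samples are an old device for variance estimation in surveys (McCarthy, 1969; Kish and Frankel, 1970).

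As in Hall (1986), we hold the number of replications fixed. We treat unstudentized bands and bands with a smooth scale function. The raw interquartile-range studentization used in MSY's simulations is not covered; see Remark 2. All proofs are in the supplement.

**Notation.** Let $N:=nh$, $\delta:=N^{-1/2}$, $\varepsilon:=N^{-1/4}$ and $\nu:=\sqrt N h^{p+1}$. Let $\mathcal T:=[\underline\tau,\overline\tau]\subset(0,1)$ with $\underline\tau<\overline\tau$, and let $\|\cdot\|_\infty$ be the sup-norm on $\mathcal T$. An event holds with overwhelming probability (wop) if its complement has probability $O(N^{-a})$ for every $a$. We write $\tilde O(a_n)$ for a quantity bounded wop by $a_n(\log N)^C$ for some constant $C$, uniformly in $\tau\in\mathcal T$.

## 2 Framework

### 2.1 Estimator and confidence band

We observe i.i.d. copies of an outcome $Y$, a score $X$ with cutoff zero, and covariates $Z\in\mathbb R^{d_z}$. The case $d_z=0$ is allowed. Let $F(\cdot\mid x)$ and $Q(\cdot\mid x)$ be the conditional distribution and quantile functions of $Y$. The estimand is $\vartheta(\tau):=Q(\tau\mid0+)-Q(\tau\mid0-)$.

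Let $r_p(u):=(1,u,\dots,u^p)^\top$, and let $r(u)$ stack $r_p(u)1(u>0)$ and $r_p(u)1(u<0)$. Let $e$ be the vector for which $e^\top\beta$ is the right intercept minus the left intercept. For a kernel $K$, write $u_i:=X_i/h$, $r_i:=r(u_i)$ and $K_i:=K(u_i)$. Up to normalization, the closed-form balancing weights of MSY are
$$
w_i:=1-V_i^\top\Bigl(\sum_jV_jV_j^\top\Bigr)^{-1}\sum_jV_j,\qquad V_i:=W_i\binom1{Z_i},\qquad W_i:=e^\top\Bigl(\frac1N\sum_jK_jr_jr_j^\top\Bigr)^{-1}r_iK_i .
$$
The estimator is $\widehat\vartheta(\tau):=e^\top\widehat\beta(\tau)$, where $\widehat\beta(\tau)$ is any minimizer of
$$
\sum_iw_iK_i\,(Y_i-r_i^\top\beta)\{\tau-1(Y_i\le r_i^\top\beta)\}.
$$
It may be defined arbitrarily when the weights are undefined or not all positive. Without covariates, $w_i=1$.

Fix a scale function $s$ and integers $1\le\ell\le B$, and let $1-\alpha:=\ell/(B+1)$. Given replicate processes $D_1,\dots,D_B$, let $\widehat S_{(\ell)}$ be the $\ell$-th smallest of $\widehat S_b:=\sqrt N\|D_b/s\|_\infty$. The band is
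$$
\bigl[\widehat\vartheta(\tau)\pm N^{-1/2}\widehat S_{(\ell)}s(\tau)\bigr],\qquad\tau\in\mathcal T. \tag{1}
$$
The *bootstrap band* takes $D_b:=\widehat\vartheta_b^*-\widehat\vartheta$. Here $\widehat\vartheta^*_b$ is recomputed, weights included, from $n$ draws with replacement. Let $\mathit{CP}^{\mathrm{boot}}$ be the probability, over data and draws, that this band contains $\vartheta(\tau)$ for all $\tau\in\mathcal T$.

Let $U:=F(Y\mid X)$, and let $\mathcal T_0\subset(0,1)$ be a closed interval containing $\mathcal T$ in its interior. "On each side" refers to $[-x_0,0]$ and $[0,x_0]$ for some $x_0>0$, with values at zero understood as one-sided limits.

**Assumption 1.**

(i) The density $f_X$ is continuous at zero, and $\varphi:=f_X(0)>0$.

(ii) $F(\cdot\mid x)$ is continuous. On each side and for $\tau\in\mathcal T_0$, $Q(\tau\mid x)$ is $C^{p+3}$ and $\partial_\tau Q>0$.

(iii) $Z$ is bounded, and $\mathrm E[Z\mid X=x]$ is continuous at zero.

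(iv) On each side, $\mathrm E[Z\mid X=x]$ is $C^{p+1}$, $\mathrm E[ZZ^\top\mid X=x]$ is continuous, and $\mathrm E[Z1(U\le\tau)\mid X=x]$ is $C^2$ in $(\tau,x)$ for $\tau\in\mathcal T_0$.

(v) $\mathrm E[\mathrm{Var}(Z\mid X,Y)\mid X=x]$ is uniformly positive definite near zero.

**Assumption 2.**

(i) $K$ is symmetric, Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$.

(ii) $s$ is positive and $C^2$ on $\mathcal T$.

(iii) The bandwidth is nonrandom, $nh\ge n^c$ for some $c>0$, and $nh^{2p+3}\to0$.

Assumption 2(iii) allows the choice recommended by MSY, namely $p=2$ with $h\asymp n^{-1/5}$.

### 2.2 Gaussian counterparts

Write $\mathrm E_h:=h^{-1}\mathrm E$, with functions of $u$ evaluated at $X/h$. Let $\xi:=Z-\mathrm E[Z\mid X]$, and let $f_\tau(u):=1/\partial_\tau Q(\tau\mid hu)$ be the conditional density at the quantile. Define
$$
\bar W:=e^\top(\mathrm E_h[Krr^\top])^{-1}rK,\qquad \bar V:=\bar W\binom1Z,\qquad H_\tau:=\mathrm E_h[Kf_\tau rr^\top],
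$$
$$
a_\tau:=H_\tau^{-1}e/s(\tau),\qquad A_\tau(u):=K(u)r(u)^\top a_\tau .
$$
Let $C_\tau$ consist of the last $d_z$ columns of $\mathrm E_h[Kr\{\tau-1(U\le\tau)\}\bar V^\top](\mathrm E_h[\bar V\bar V^\top])^{-1}$. For a curve $q$ on $[-1,1]$, let
$$
k[q](u,v):=K(u)r(u)\{q(u)-1(v\le q(u))\}.
$$

Let $\mathbb W$ be Gaussian white noise on $[-1,1]\times[0,1]$ with intensity $f_X(hu)\,du\,dv$. Let $\zeta$ be jointly Gaussian with it, such that $(\mathbb W(k[\tau]),\zeta)$ is centered and has the covariance function of $h^{-1/2}(k[\tau](X/h,U),\bar W\xi)$. The construction is given in (S.1). Put
$$
t(\tau):=H_\tau^{-1}\{\mathbb W(k[\tau])-C_\tau\zeta\},\qquad \mathbb Z(\tau):=e^\top t(\tau)/s(\tau),\qquad S:=\|\mathbb Z\|_\infty. \tag{2}
$$
Subscripts $b=0,\dots,B$ denote independent copies.

These objects depend on $h$ and converge in law as $h\to0$. In the limit, $s\mathbb Z$ is the Gaussian process in Theorem 2 of MSY. We write $\mathscr B_\star(\tau)$ for the leading bias coefficient in that theorem; it is also given after (S.3).

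## 3 The bootstrap band

### 3.1 Second-order approximation

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. On an extension of the probability space, there are independent copies $(\mathbb W_b,\zeta_b)$, $b=0,\dots,B$, such that*
$$
\sqrt N\{\widehat\vartheta(\tau)-\vartheta(\tau)\}/s(\tau)=\mathbb Z_0(\tau)+\nu\,\mathfrak b_n(\tau)+\tilde O(N^{-1/3}), \tag{3}
$$
$$
\sqrt N\{\widehat\vartheta_b^*(\tau)-\widehat\vartheta(\tau)\}/s(\tau)=\mathbb Z_b(\tau)+N^{-1/4}\eta_b(\tau)+\tilde O(N^{-1/3}),\qquad b=1,\dots,B. \tag{4}
$$
*Here $\mathfrak b_n$ is nonrandom and converges to $\mathscr B_\star/s$ in $C^1(\mathcal T)$, and*
$$
\eta_b(\tau):=-N^{1/4}\,\mathbb W_0\Bigl(A_\tau(u)\bigl\{1\bigl(v\le\tau+\delta f_\tau(u)r(u)^\top t_b(\tau)\bigr)-1(v\le\tau)\bigr\}\Bigr).
$$

The error in (3) is smaller than the Bahadur remainder. This is possible because that remainder slides the white noise along the quantile axis, by an amount that depends on the score, and such a shear almost preserves its law. A bootstrap difference evaluates the noise of the original sample along two different curves. No single shear removes both displacements, and $\eta_b$ is the noise between the two curves.

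### 3.2 Coverage expansion

The constants in this subsection are defined from the limits of the above objects as $h\to0$. Let $\varsigma(\tau)^2:=\varphi\int A_\tau(u)^2du$. Let $\mathsf R$ be a two-sided three-dimensional Bessel process with $\mathsf R(0)=0$. For $t\in\mathbb R^{2p+2}$, let $\eta$ be an independent centered stationary Gaussian process with
$$
\mathrm{Cov}\{\eta(y),\eta(y')\}=\varphi\int_{-1}^1A_\tau(u)^2\bigl(|f_\tau(u)r(u)^\top t|-|y-y'|\bigr)_+du. \tag{5}
$$
The expected gain from maximizing over the noise is
$$
\mathcal H(\tau,t):=\mathrm E\sup_{y\in\mathbb R}\{\eta(y)-\varsigma(\tau)\mathsf R(y)\}.
$$

Let $\widehat\tau_b$ be the almost surely unique maximizer of $|\mathbb Z_b|$, and let $p_S$ be the density of $S$. Let $b^\circ$ be the index of the $\ell$-th smallest of $S_1,\dots,S_B$. Define
$$
\mathscr A:=\mathrm E\bigl[p_S(S_{b^\circ})\,\mathcal H\bigl(\widehat\tau_{b^\circ},t_{b^\circ}(\widehat\tau_{b^\circ})\bigr)\bigr],\qquad
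\mathscr D:=-\frac12\frac{d^2}{dx^2}\Pr\bigl[\|\mathbb Z_0+x\mathscr B_\star/s\|_\infty\le S_{b^\circ}\bigr]\Big|_{x=0}.
$$
The following is the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then*
$$
\mathit{CP}^{\mathrm{boot}}=1-\alpha+\mathscr A\,(nh)^{-1/4}-\mathscr D\,nh^{2p+3}+o\bigl((nh)^{-1/4}+nh^{2p+3}\bigr).
$$
*Moreover, $0<\mathscr A<\infty$, and $\mathscr D>0$ unless $\mathscr B_\star$ vanishes on $\mathcal T$.*

No choice of kernel, polynomial order, smooth scale function or covariates makes $\mathscr A$ vanish. In particular, covariate adjustment subtracts a smooth function of $\tau$ from $\mathbb Z$. It leaves $A_\tau$ and the local volatility $\varsigma$ unchanged.

### 3.3 Bandwidth choice

The two leading terms have opposite signs, so the bandwidth can balance them.

**Corollary 1.** *Suppose in addition that $\mathscr B_\star$ is not identically zero, and let*
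$$
h_{\mathrm{ce}}:=(\mathscr A/\mathscr D)^{4/(8p+13)}\,n^{-5/(8p+13)}.
$$
*The coverage error is $O(n^{-(2p+2)/(8p+13)})$ if and only if $h\asymp h_{\mathrm{ce}}$. It is of smaller order if and only if $h/h_{\mathrm{ce}}\to1$.*

For $p=2$, the comparison is as follows.

| Bandwidth rule | Order of $h$ | Coverage error |
|---|---|---|
| Coverage-optimal for mean effects | $n^{-1/4}$ | positive, exact order $n^{-3/16}$ |
| Mean squared error-optimal for the linear fit | $n^{-1/5}$ | positive, exact order $n^{-1/5}$ |
| Corollary 1 | $n^{-5/29}$ | $O(n^{-6/29})$, and smaller at $h_{\mathrm{ce}}$ |

The theory for means calls for shrinking the mean squared error-optimal bandwidth. For a bootstrap quantile band, that adjustment worsens the coverage rate.

**Remark 1.** $\mathit{CP}^{\mathrm{boot}}$ equals the coverage of the band with infinitely many replications, averaged over nominal levels drawn from $\mathrm{Beta}(\ell,B+1-\ell)$. When the bias term is negligible, that ideal band therefore over-covers by at least $\{\mathscr A+o(1)\}N^{-1/4}$ at some level. We do not prove an expansion for it at each level.

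**Remark 2.** The proofs are unchanged if $s$ depends on $n$, is bounded in $C^2$, and converges in $C^1$ to a positive function. Such an $s$ may also be replaced by an estimate with error $\tilde O(N^{-1/3})$. The raw bootstrap interquartile range falls outside this class, because bootstrap quantiles themselves fluctuate at order $N^{-1/4}$. We make no claim about the sign of the error for that studentization.

## 4 The split-sample band

The noise in (4) arises because $\widehat\vartheta^*_b$ and $\widehat\vartheta$ share observations. Two estimators computed from disjoint observations can be sheared separately. This suggests the following procedure.

**Algorithm 1 (Split-sample uniform confidence band).**

Step 1: For each $b=1,\dots,B$, assign every observation to one of two groups by an independent fair coin.

Step 2: With the bandwidth $h$ unchanged, compute the weights and the estimator in each group. Call the estimates $\widehat\vartheta_{b,+}$ and $\widehat\vartheta_{b,-}$.

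Step 3: Set $D_b:=(\widehat\vartheta_{b,+}-\widehat\vartheta_{b,-})/2$.

Step 4: Return the band (1), centered at the full-sample estimator.

Let $\mathit{CP}^{\mathrm{split}}$ be the coverage probability of this band.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Then the critical value of Algorithm 1 has the same limiting distribution as the bootstrap critical value, and*
$$
\mathit{CP}^{\mathrm{split}}=1-\alpha-\{\mathscr D+o(1)\}\,nh^{2p+3}+\tilde O\bigl((nh)^{-1/3}\bigr).
$$

The band has the same first-order width as the bootstrap band and needs no density estimate. With $p=2$ and $h\asymp n^{-1/5}$, its error is $\tilde O(n^{-4/15})$, against the exact order $n^{-1/5}$ for the bootstrap. We do not claim that the exponent $1/3$ is sharp.

Neither result depends on the presence of a cutoff. For a Brownian motion $\mathsf B$ independent of $\mathsf R$, define the universal constant
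$$
\mathcal H_1:=\mathrm E\sup_y\{\mathsf B(y+1)-\mathsf B(y)-\mathsf R(y)\}.
$$

**Corollary 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. from a continuous distribution whose quantile function $Q$ is $C^3$, with $Q'>0$, on $\mathcal T_0$. Form the band (1) for $Q$ from the sample quantile function, with $N=n$ and $s$ as in Assumption 2(ii). Then*
$$
\mathit{CP}^{\mathrm{boot}}=1-\alpha+\mathscr An^{-1/4}+o(n^{-1/4}),\qquad \mathit{CP}^{\mathrm{split}}=1-\alpha+\tilde O(n^{-1/3}).
$$
*Here $\mathbb Z$ is $Q'/s$ times a Brownian bridge, and*
$$
\mathscr A=\mathcal H_1\,\mathrm E\Bigl[p_S(S_{b^\circ})\bigl\{S_{b^\circ}Q'(\widehat\tau_{b^\circ})/s(\widehat\tau_{b^\circ})\bigr\}^{1/2}\Bigr]>0 .
$$

## 5 Conclusion

The nonparametric bootstrap adds noise to a quantile process at the scale that matters for its maximum. In the quantile RDD, this produces over-coverage of order $(nh)^{-1/4}$, with or without covariates, and it reverses the usual advice on bandwidths for inference. Comparing complementary half-samples removes the leading error.

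The results are asymptotic, and we have not evaluated $\mathscr A$ numerically. Estimated bandwidths, raw interquartile-range studentization, a growing number of replications and multivariate scores remain to be studied.

---

# Supplement

**Notation.** $\|\cdot\|$ is the norm of $L^2(f_X(hu)\,du\,dv)$, and $J:=\lceil N^{1/3}\rceil$. The constants $c,C>0$ may change from line to line.

For the bootstrap, $M_{bi}$ is the number of times that observation $i$ is drawn in replication $b$. For Algorithm 1, it is twice the indicator of the first group. The weights $w_i$ are unchanged when all multiplicities are rescaled. Hence every estimator considered is obtained by inserting a multiplicity vector $M$ into all sums, where $M=1$, $M=M_b$ or, for Algorithm 1, $M=2-M_b$.

Multinomial counts are i.i.d. Poisson(1) variables conditioned on an event of probability at least $cn^{-B/2}$. Since $N\ge n^c$, bounds that hold wop may be proved as if the $M_{bi}$ were i.i.d. with mean and variance one. In particular, $\max_{b,i}M_{bi}\le\log N$ wop.

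**Uniformity.** Each supremum below is over a parameter of fixed dimension in a ball of radius $\tilde O(1)$. We apply Bernstein's inequality or a Gaussian tail bound on an $N^{-C}$-net and take a union bound. Between net points, the indicators change for $\tilde O(1)$ observations, and Gaussian increments are negligible by Dudley's entropy bound. Thus a centered Gaussian family with standard deviations at most $a_n\ge\delta$ is uniformly $\tilde O(a_n)$. The same holds for sums of independent centered terms of size $\tilde O(\delta)$. We use this without further comment, often with
$$
\|k[q]-k[q']\|\le C\sup_u|q(u)-q'(u)|^{1/2}.
$$

**Two coupling theorems.**

(KMT) For i.i.d. uniform $U_1,\dots,U_m$, there is a Brownian bridge $\mathsf B^\circ$ such that
$$
\Pr\Bigl[\sup_v\Bigl|\sum_{i\le m}\{1(U_i\le v)-v\}-\sqrt m\,\mathsf B^\circ(v)\Bigr|>C\log m+x\Bigr]\le Ce^{-cx}
$$
for all $x>0$ (Komlós, Major and Tusnády, 1975).

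(Z) Consider a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $a$. For every $x>0$, it can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C_de^{-c_dx/a}$ (Zaitsev, 1987, Theorem 1.1, with Strassen's theorem).

## S.1 Proof of Theorem 1

The variable $U$ is uniform and independent of $X$. We first modify it away from $\mathcal T$. Take a Lipschitz function $\pi:[0,1]\to[0,1]$ that equals one near $\mathcal T$ and zero outside $\mathcal T_0$. With probability $1-\pi(U)$, redraw $U$ from the density proportional to $1-\pi$ on the same side of $\mathcal T$.

The new $U$ is still uniform and independent of $X$, and $1(U\le q)$ is unchanged for $q$ near $\mathcal T$. The function
$$
m(u,v):=\mathrm E[\xi\mid X=hu,U=v]
$$
is now $\pi(v)$ times its old value plus $1-\pi(v)$ times a tail average. By Assumption 1(iv), it is Lipschitz on each side, for all $v\in[0,1]$.

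The modification can only increase the average conditional variance of $Z$. Hence $\Omega:=\mathrm E_h[\bar W^2(\xi-m)(\xi-m)^\top]$ converges to a positive definite matrix. We take
$$
\zeta:=\mathbb W(\bar Wm)+\zeta^\perp,\qquad\zeta^\perp\sim\mathrm N(0,\Omega)\text{ independent of }\mathbb W. \tag{S.1}
$$

Let $r(u)^\top\beta^\circ(\tau)$ be the one-sided Taylor polynomial of $Q(\tau\mid hu)$, with remainder $h^{p+1}\rho_\tau(u)$. Then $e^\top\beta^\circ(\tau)=\vartheta(\tau)$. Let $h^{p+1}\rho^Z(u)$ be the corresponding remainder of $\mathrm E[Z\mid X=hu]$. For $|t|=\tilde O(1)$,
$$
q_{\tau,t}(u):=F\bigl(r(u)^\top\{\beta^\circ(\tau)+\delta t\}\mid hu\bigr)=\tau+\delta f_\tau(u)\{r(u)^\top t-\nu\rho_\tau(u)\}+\tilde O(\delta^2). \tag{S.2}
$$
On each side, this curve has Lipschitz constant $\tilde O(\delta)$ in $u$. Put
$$
d_\tau:=\mathrm E_h[Kf_\tau\rho_\tau r]-C_\tau\mathrm E_h[\bar W\rho^Z],\qquad\mathfrak b_n(\tau):=a_\tau^\top d_\tau. \tag{S.3}
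$$
By Assumption 1, $H_\tau$, $C_\tau$ and $d_\tau$ converge in $C^1(\mathcal T)$. Also, $H_\tau$ is bounded in $C^2$ and uniformly positive definite. The limit of $e^\top H_\tau^{-1}d_\tau$ is $\mathscr B_\star(\tau)$.

For a multiplicity vector $M$, write
$$
\mathbb G_M(k):=\delta\sum_iM_ik(u_i,U_i),\qquad\widehat\zeta_M:=\delta\sum_iM_i\bar W_i\xi_i,\qquad\widehat t_M:=\sqrt N(\widehat\beta_M-\beta^\circ).
$$

**Lemma S.1.** *We have $\widehat t_M(\tau)=\tilde O(1)$ and*
$$
H_\tau\widehat t_M(\tau)=\mathbb G_M\bigl(k[q_{\tau,\widehat t_M(\tau)}]\bigr)-C_\tau\widehat\zeta_M+\nu d_\tau+\tilde O(\delta).
$$

**Proof.** Let $P_Mg:=N^{-1}\sum_iM_ig_i$. For bounded $g$ vanishing outside $|X|\le h$, we have $P_Mg=\mathrm E_hg+\tilde O(\delta)$.

The identity $P_M[Wr^\top]=e^\top$ gives $P_MW=0$. It also removes the Taylor polynomial of $\mathrm E[Z\mid X]$, whose two intercepts agree. Therefore
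$$
P_M[WZ]=\delta\{\widehat\zeta_M+\nu\mathrm E_h[\bar W\rho^Z]\}+\tilde O(\delta^2),
$$
and, uniformly in $i$,
$$
w_i=1-\delta\,\bar V_i^\top(\mathrm E_h[\bar V\bar V^\top])^{-1}\binom{0}{\widehat\zeta_M+\nu\mathrm E_h[\bar W\rho^Z]}+\tilde O(\delta^2).
$$
The weights are positive wop, so the objective is convex.

Write $\tau-1(U\le q)=\{q-1(U\le q)\}-(q-\tau)$ and use (S.2). Uniformly over $|t|\le(\log N)^3$, the score satisfies
$$
\delta\sum_iM_iw_iK_ir_i\{\tau-1(U_i\le q_{\tau,t}(u_i))\}=\mathbb G_M(k[q_{\tau,t}])-H_\tau t-C_\tau\widehat\zeta_M+\nu d_\tau+\tilde O(\delta).
$$
All terms on the right other than $H_\tau t$ are $O((\log N)^2)$ wop. The score therefore has a negative inner product with $t$ on the sphere $|t|=(\log N)^3$. By convexity, every minimizer lies inside the sphere.

Almost surely, every fit interpolates at most $2p+2$ distinct observations. By the subgradient condition, the score at a minimizer is $\tilde O(\delta)$. ∎

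Let $\mathbf M_i:=(1,M_{1i}-1,\dots,M_{Bi}-1)^\top$, with coordinates indexed by $b=0,\dots,B$.

**Lemma S.2.** *There are independent copies $(\mathbb W_b,\zeta_b^\perp)$ such that, uniformly in $\tau$ and $|t|=\tilde O(1)$,*
$$
\delta\sum_i\mathbf M_{bi}\,k[q_{\tau,t}](u_i,U_i)=\mathbb W_b(k[q_{\tau,t}])+\tilde O(N^{-1/3}),\qquad\delta\sum_i\mathbf M_{bi}\bar W_i\xi_i=\zeta_b+\tilde O(N^{-1/3}).
$$

**Proof.** Let $k$ be a coordinate of $k[q_{\tau,t}]$ or of $\bar Wm$. As a function of $v$, it has mean zero and bounded variation.

Cut each side of $[-1,1]$ into $J$ equal strips $I_j$. Let $\bar k$ be $k$ with $u$ replaced by the midpoint of its strip. Then
$$
\sup_u\int(k-\bar k)^2dv\le CJ^{-2}+\tilde O(\delta/J)=\tilde O(N^{-2/3}).
$$
Replacing $k$ by $\bar k$ therefore costs $\tilde O(N^{-1/3})$, both in the sums and in any white noise.

Condition on all scores and multiplicities. Group the observations by strip and by the value of $\mathbf M_i$. There are $\tilde O(J)$ groups, and their $U_i$ form independent uniform samples. Apply (KMT) independently in each group.

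For fixed $\bar k$, integration by parts shows that the coupling errors of the groups are subexponential with scale $\tilde O(1)$. They are independent and centered. Their total contribution is thus $\tilde O(\delta\sqrt J)=\tilde O(N^{-1/3})$.

Within strip $j$, the bridges combine into $\widehat\Sigma_j^{1/2}\mathbf B_j$, where $\widehat\Sigma_j:=\sum_{u_i\in I_j}\mathbf M_i\mathbf M_i^\top$. The coordinates $\mathbf B_{jb}$ are independent standard bridges, independent of the conditioning variables.

Let $\pi_j:=\int_{I_j}f_X(hu)\,du\asymp J^{-1}$. Bernstein's inequality gives $\widehat\Sigma_j=N\pi_j\mathrm I+\tilde O(N^{1/3})$, so $\widehat\Sigma_j^{1/2}=\sqrt{N\pi_j}\,\mathrm I+\tilde O(1)$. By independence across strips, replacing $\widehat\Sigma_j^{1/2}$ with $\sqrt{N\pi_j}\,\mathrm I$ again costs $\tilde O(\delta\sqrt J)$.

Complete the bridges to independent white noises with
$$
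\mathbb W_b\bigl(1_{I_j}\otimes(1_{[0,v]}-v)\bigr)=\sqrt{\pi_j}\,\mathbf B_{jb}(v).
$$
This proves the approximation for every $k$ above.

The construction so far can be made conditionally independent of the $Z_i$ given all $(X_i,U_i,\mathbf M_i)$. Given those variables, $\delta\sum_i\mathbf M_i\otimes\bar W_i(\xi_i-m_i)$ is a sum of independent centered vectors of norm $\tilde O(\delta)$. Its covariance is $\mathrm I\otimes\Omega+\tilde O(\delta)$. By (Z) and the nonsingularity of $\Omega$, it lies within $\tilde O(\delta)$ of an $\mathrm N(0,\mathrm I\otimes\Omega)$ vector $(\zeta_b^\perp)_b$ that is independent of the white noises. ∎

We now separate low and high frequencies in $v$. Let $\Pi$ project each section $g(u,\cdot)$ onto the span of $\cos(\pi jv)$, $0\le j\le J$. The $j$-th cosine coefficient of $k[q]$ is proportional to $\sin(\pi jq)/j$, and $m$ is Lipschitz in $v$. Hence
$$
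\|(\mathrm I-\Pi)k[q]\|\le CJ^{-1/2},\qquad\|\partial_v\Pi k[q]\|+\|\partial_\tau\Pi k[\tau]\|\le CJ^{1/2},\qquad\|(\mathrm I-\Pi)\bar Wm\|\le CJ^{-1}. \tag{S.4}
$$

Let $\mathcal G$ be the $\sigma$-field generated by all $\mathbb W_b\circ\Pi$ and $\zeta_b^\perp$. Let $\bar t_b$ be $t_b$ computed with $\mathbb W_b\circ\Pi$ in place of $\mathbb W_b$. It is $\mathcal G$-measurable, and (S.4) gives
$$
t_b-\bar t_b=\tilde O(N^{-1/6}),\qquad\partial_\tau\bar t_b=\tilde O(N^{1/6}). \tag{S.5}
$$

A *shear* is a function
$$
\sigma(u,\tau)=\tau+\delta f_\tau(u)\{r(u)^\top\gamma(\tau)-\gamma_0\rho_\tau(u)\},
$$
where $\gamma_0\in[0,1]$ is nonrandom and $\gamma$ is $\mathcal G$-measurable, with $\gamma=\tilde O(1)$ and $\partial_\tau\gamma=\tilde O(N^{1/6})$. The next lemma is the key step.

**Lemma S.3.** *Let $\mathbb W^1,\dots,\mathbb W^d$ be white noises. Suppose that the $\mathbb W^j\circ\Pi$ are $\mathcal G$-measurable, and that the $\mathbb W^j\circ(\mathrm I-\Pi)$ are independent of each other and of $\mathcal G$. For any shears $\sigma_j$, there are white noises $\check{\mathbb W}^j$ with the same joint conditional law given $\mathcal G$ such that, uniformly in $\tau$ and $|t|=\tilde O(1)$,*
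$$
\mathbb W^j\bigl(k[\sigma_j(\cdot,\tau)+\delta f_\tau r^\top t]\bigr)=\check{\mathbb W}^j\bigl(k[\tau+\delta f_\tau r^\top t]\bigr)+\tilde O(N^{-1/3}).
$$

**Proof.** Drop the index $j$. Extend $\sigma(u,\cdot)$ affinely from $\mathcal T$ to $[0,1]$ so that it fixes $0$ and $1$. Then
$$
\sigma(u,v)-v=\tilde O(\delta),\qquad\partial_v\sigma-1=\tilde O(N^{-1/3}).
$$
On the exceptional event, which lies in $\mathcal G$, set $\sigma(u,v)=v$. The formula
$$
(\mathsf Ug)(u,\sigma(u,v)):=g(u,v)\{\partial_v\sigma(u,v)\}^{-1/2}
$$
defines a $\mathcal G$-measurable unitary operator $\mathsf U$.

Take a fresh white noise $\mathbb W^\dagger$, and put $\widetilde{\mathbb W}:=\mathbb W\circ(\mathrm I-\Pi)+\mathbb W^\dagger\circ\Pi$. This is a white noise independent of $\mathcal G$. Hence so is $\widetilde{\mathbb W}\circ\mathsf U$, and these noises are independent across $j$. It follows that
$$
\check{\mathbb W}(g):=\mathbb W(\Pi g)+\widetilde{\mathbb W}(\mathsf U(\mathrm I-\Pi)g)
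$$
has the required conditional law.

Let $q:=\tau+\delta f_\tau r^\top t$ and $\tilde q:=\sigma(\cdot,\tau)+\delta f_\tau r^\top t$. Write $k:=k[q]$ and $\tilde k:=k[\tilde q]$. Then
$$
\mathbb W(\tilde k)-\check{\mathbb W}(k)=\mathbb W\bigl(\Pi(\tilde k-k)\bigr)+\widetilde{\mathbb W}\bigl((\tilde k-\mathsf Uk)-\Pi(\tilde k-k)+(\mathsf U-\mathrm I)\Pi k\bigr). \tag{S.6}
$$
Each of the three functions appearing here has norm $\tilde O(N^{-1/3})$:

- We have $\sigma(u,q(u))=\tilde q(u)+\tilde O(N^{-5/6})$. The jumps of $\mathsf Uk$ and $\tilde k$ are therefore $\tilde O(N^{-5/6})$ apart, and elsewhere the two functions differ by $\tilde O(N^{-1/3})$.
- We have $\int|\tilde k-k|\,dv=\tilde O(\delta)$, and the cosines are bounded. Hence $\|\Pi(\tilde k-k)\|=\tilde O(\delta\sqrt J)$.
- For differentiable $g$, $\|(\mathsf U-\mathrm I)g\|\le\tilde O(N^{-1/3})\|g\|+\tilde O(\delta)\|\partial_vg\|$. Apply this to $g=\Pi k$ and use (S.4).

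The first term of (S.6) belongs to a Gaussian family with the finite-dimensional index $(\tau,\gamma(\tau),t)$. The second is Gaussian given $\mathcal G$. Both are therefore uniformly $\tilde O(N^{-1/3})$. ∎

Replacing the $\mathbb W_b$ by their sheared versions leaves $\mathcal G$ and $\bar t_b$ unchanged. By (S.4), it changes $\zeta_b$ by $\tilde O(N^{-1/3})$.

**Proof of Theorem 1.** Each $M$ is a sum or difference of coordinates of $\mathbf M$. Let $\mathbb W_M$, $\zeta_M$, $t_M$ and $\bar t_M$ be the corresponding combinations. Lemmas S.1 and S.2 give
$$
H_\tau\widehat t_M=\mathbb W_M(k[q_{\tau,\widehat t_M}])-C_\tau\zeta_M+\nu d_\tau+\tilde O(N^{-1/3}).
$$
The curve is within $\tilde O(\delta)$ of $\tau$, so $\widehat t_M=t_M+\nu H_\tau^{-1}d_\tau+\tilde O(\varepsilon)$.

Let $\sigma_0$ be the shear with $\gamma=\bar t_0+\nu H_\tau^{-1}d_\tau$ and $\gamma_0=\nu$. By (S.2) and (S.5),
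$$
q_{\tau,\widehat t_M}=\sigma_0(\cdot,\tau)+\delta f_\tau r^\top(\bar t_M-\bar t_0)+\tilde O(N^{-2/3}).
$$
Dropping the last remainder costs $\tilde O(N^{-1/3})$.

Apply Lemma S.3 with the shear $\sigma_0$ to all of $\mathbb W_0,\dots,\mathbb W_B$, and rename the new noises $\mathbb W_b$. For $M=1$, this gives (3). For $M=1\pm(M_b-1)$, put $q_b^\pm:=\tau\pm\delta f_\tau r^\top\bar t_b(\tau)$. Then
$$
e^\top\widehat t_M/s=a_\tau^\top\bigl\{(\mathbb W_0\pm\mathbb W_b)(k[q_b^\pm])-C_\tau(\zeta_0\pm\zeta_b)\bigr\}+\nu\mathfrak b_n+\tilde O(N^{-1/3}). \tag{S.7}
$$
Both (3) and (S.7) hold for either resampling scheme.

For the bootstrap, apply Lemma S.3 once more. Use the shear $q_b^+$ for each $\mathbb W_b$ with $b\ge1$, and the identity for $\mathbb W_0$, which leaves that noise unchanged. Subtracting (3) from (S.7) gives
$$
\mathbb Z_b+a_\tau^\top\mathbb W_0(k[q_b^+]-k[\tau])+\tilde O(N^{-1/3}).
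$$
The part $Kr(q_b^+-\tau)$ of the integrand contributes $\tilde O(\delta)$. By (S.5), replacing $\bar t_b$ with $t_b$ in the indicator costs $\tilde O(N^{-1/3})$. This proves (4). ∎

## S.2 Proof of Theorem 2

We first construct shifts of $\mathbb Z$. For $\psi\in C^1(\mathcal T)$, let $\theta(\tau):=\psi(\tau)a_\tau/|a_\tau|^2$, extended affinely so that it vanishes at $0$ and $1$. Put
$$
g_\psi(u,v):=-K(u)r(u)^\top(\mathrm E_h[K^2rr^\top])^{-1}\theta'(v).
$$
Then $\mathrm{Cov}\{\mathbb W(k[\tau]),\mathbb W(g_\psi)\}=\theta(\tau)$. Since $\Omega$ is nonsingular, we can choose $c_\psi$ so that $L_\psi:=\mathbb W_0(g_\psi)+c_\psi^\top\zeta_0^\perp$ is uncorrelated with $\zeta_0$. Hence
$$
\mathrm{Cov}\{\mathbb Z_0(\tau),L_\psi\}=\psi(\tau). \tag{S.8}
$$

Take $\psi\equiv1$, and let $\chi:=L_1/\mathrm{Var}(L_1)$. By (S.8), $\chi$ is independent of $\mathbb Z_0-\chi$. Its variance has a positive limit. Let $p_\chi$ be its density.

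For a fixed continuous path $z$, the function $\Theta(z,y):=\Pr[\|\chi+z\|_\infty\le y]$ is Lipschitz in $y$, with derivative
$$
\Theta'(z,y)=\{p_\chi(y-\max z)+p_\chi(y+\min z)\}\,1(\max z-\min z<2y).
$$
Thus $S$ has the uniformly bounded density $\mathrm E\,\Theta'(\mathbb Z_0-\chi,y)$. In the limit, this density is $p_S$. It is positive for $y>0$, because a continuous centered Gaussian process has positive small-ball probabilities. The shift also shows that $\max\mathbb Z\ne-\min\mathbb Z$ almost surely.

From now on, let $z:=\mathbb Z_0-\chi+\nu\mathfrak b_n$ and $\Lambda_b:=1(S_b=S_{(\ell)})\,\Theta'(z,S_b)$.

**Lemma S.4.** *Use the noises of Theorem 1 for the bootstrap, and those of (S.7) for Algorithm 1. Let $\widetilde S_b=\widehat S_b+\tilde O(N^{-1/3})$ have bounded second moments. Then the coverage probability of the band is*
$$
1-\alpha-\{\mathscr D+o(1)\}\nu^2+\sum_{b=1}^B\mathrm E[\Lambda_b(\widetilde S_b-S_b)]+\tilde O(N^{-1/3}).
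$$
*Moreover, $\mathscr D>0$ unless $\mathscr B_\star\equiv0$.*

**Proof.** Up to $\tilde O(N^{-1/3})$, $\widehat S_b$ depends on $(\mathbb W_0,\zeta_0)$ only through terms $\mathbb W_0(g)$. Here $g$ is determined by $(\mathbb W_b,\zeta_b)$, and $\int|g|=\tilde O(\delta)$. Since $g_1$ is bounded, subtracting the regression of $\mathbb W_0$ on $\chi$ changes these terms by $\tilde O(\delta)$.

The $\widehat S_b$ are therefore within $\tilde O(N^{-1/3})$ of variables that, jointly with $z$, are independent of $\chi$. Use (3), integrate out $\chi$, and apply the Lipschitz property of $\Theta$. The coverage probability equals
$$
\mathrm E\,\Theta(z,\widetilde S_{(\ell)})+\tilde O(N^{-1/3}).
$$

Next, $\widetilde S_b-S_b=\tilde O(\varepsilon)$. Consider the event that some $S_b$ is within a distance of this order from another $S_{b'}$ or from $(\max z-\min z)/2$. The $S_b$ have bounded densities and are independent of each other and of $z$. The event thus has probability $\tilde O(\varepsilon)$ and contributes $\tilde O(\varepsilon^2)$. Off this event, the ordering is unchanged and Taylor's theorem applies. Hence
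$$
\mathrm E\,\Theta(z,\widetilde S_{(\ell)})=\Pr[\|\mathbb Z_0+\nu\mathfrak b_n\|_\infty\le S_{(\ell)}]+\sum_b\mathrm E[\Lambda_b(\widetilde S_b-S_b)]+\tilde O(\varepsilon^2).
$$

Let $E:=\{S_0\le S_{(\ell)}\}$ and $L:=L_{\mathfrak b_n}$. Exchangeability gives $\Pr[E]=1-\alpha$ for every $n$. By (S.8), the Cameron–Martin formula and symmetry, the probability in the last display equals
$$
\mathrm E\bigl[1_E\cosh(\nu L)\bigr]e^{-\nu^2\mathrm{Var}(L)/2}=1-\alpha+\tfrac12\nu^2\,\mathrm{Cov}(1_E,L^2)+O(\nu^4).
$$
Since $\mathfrak b_n$ converges in $C^1$, the covariance converges. The same formula in the limiting model identifies its limit as $-2\mathscr D$.

Suppose that $\mathscr B_\star\not\equiv0$. In the limiting model, $\Pr[E\mid L=x]$ is even and, by Anderson's inequality, nonincreasing in $|x|$. It has a positive mean and tends to zero as $|x|\to\infty$. Its covariance with $L^2$ is therefore strictly negative. ∎

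It remains to evaluate the gain $R_b:=\varepsilon^{-1}\{\|\mathbb Z_b+\varepsilon\eta_b\|_\infty-S_b\}$.

**Lemma S.5.** *$\mathrm E[R_b^2]$ is bounded. Jointly with $(t_0,\dots,t_B,\chi)$, $R_b$ converges in distribution to*
$$
\sup_y\{\eta(y)-\varsigma(\widehat\tau_b)\mathsf R(y)\}.
$$
*Given the limits of $(t_0,\dots,t_B,\chi)$, $\mathsf R$ is a two-sided Bessel process, and $\eta$ is an independent Gaussian process with covariance (5) at $(\widehat\tau_b,t_b(\widehat\tau_b))$.*

**Proof.** Drop the index $b$.

*Step 1: semimartingale form.* Let $g:=(Kr^\top,\bar Wm^\top)^\top$ and $\mathsf X(\tau):=\mathbb W(g\,1(v\le\tau))$. This process has independent increments, with covariance rate $\Gamma(\tau):=\int gg^\top(u,\tau)f_X(hu)\,du$. Let $\Upsilon:=\mathsf X(1)+(0,\zeta^\perp)$. In block notation,
$$
t(\tau)=H_\tau^{-1}\{\tau\Upsilon_1-\mathsf X_1(\tau)-C_\tau\Upsilon_2\}.
$$

The matrix $P(\tau):=\mathrm{Var}\{\Upsilon-\mathsf X(\tau)\}$ is uniformly nonsingular on $\mathcal T$, because $\overline\tau<1$ and $\Omega$ is nonsingular. In the filtration enlarged by $\Upsilon$, $\mathsf X$ is a Gaussian bridge with drift $\Gamma P^{-1}(\Upsilon-\mathsf X)$ and covariance rate $\Gamma$. Hence
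$$
d\mathbb Z=\varsigma_n(\tau)\,d\mathsf B+\mathfrak d(\tau)\,d\tau,\qquad\varsigma_n^2:=\mathrm E_h[A_\tau^2], \tag{S.9}
$$
for a Brownian motion $\mathsf B$.

Here $\varsigma_n\to\varsigma>0$ uniformly. The drift $\mathfrak d$ is linear in $(\mathsf X(\tau),\Upsilon)$, with uniformly convergent coefficients. In particular, $\|\mathfrak d\|_\infty$ has Gaussian tails, uniformly in $n$.

*Step 2: second moments.* Cut $\mathcal T$ into blocks $I=[\tau_1,\tau_2]$ of length between $\delta/2$ and $\delta$. Put
$$
\Delta_I:=\varepsilon^{-1}\Bigl(S-\sup_I|\mathbb Z|\Bigr),\qquad\Xi:=\sum_Ie^{-\Delta_I}\ge1.
$$
The formula for the maximum of Brownian motion with drift gives
$$
\Pr\Bigl[\sup_{y\le\lambda}\{\mathsf B(y)-ay\}\le x\Bigr]\le Cx(a+\lambda^{-1/2}).
$$

Suppose that $\Delta_I\le j$ and $\|\mathfrak d\|_\infty\le a$, with $a\ge1$. Then, moving away from either end of $I$, one of $\pm\mathbb Z$ never rises by more than $j\varepsilon$ plus its oscillation on $I$. The martingale increments in (S.9) before, inside and after $I$ are independent. Apply the last bound on both sides of $I$ and average over the increments inside. This gives
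$$
\Pr[\Delta_I\le j,\ \|\mathfrak d\|_\infty\le a]\le\frac{Ca^4(1+j)^2\,\delta}{\sqrt{(\tau_1-\underline\tau+\delta)(\overline\tau-\tau_2+\delta)}}.
$$
Summing over $I$, and over $j$ with weights $e^{-j}$, yields $\mathrm E[\Xi\,1(\|\mathfrak d\|_\infty\le a)]\le Ca^4$. Taking $a=x^{1/8}$ gives $\Pr[\Xi>x]\le Cx^{-1/2}$. Thus $\log\Xi$ has bounded moments.

Let $\kappa^2$ be one plus the $1/3$-Hölder norm of $t$ on $\mathcal T$. It has bounded moments. Given $t$, the noise $\eta_b$ is centered Gaussian with variance at most $C\kappa^2$. For $|y-y'|\le1$, its conditional increments satisfy
$$
\mathrm{Var}\{\eta_b(\tau+\delta y)-\eta_b(\tau+\delta y')\}\le C\kappa^2|y-y'|^{1/3}. \tag{S.10}
$$
The inequalities of Dudley and Borell give
$$
\mathrm E\bigl[e^{\sup_I|\eta_b|}\mid t\bigr]\le e^{C\kappa^2}. \tag{S.11}
$$

We have $-|\eta_b(\widehat\tau)|\le R\le\max_I\{\sup_I|\eta_b|-\Delta_I\}$. Hence $\mathrm E[e^{|R|}\mid t]\le e^{C\kappa^2}\Xi$, and so
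$$
\mathrm E[R^2\mid t]\le C(\kappa^2+\log\Xi)^2 .
$$
The right-hand side has bounded expectation.

*Step 3: the path near its maximum.* Let $T_n$ map $\mathcal T$ onto $[0,1]$ with derivative $\varsigma_n^2/c_n^2$, where $c_n^2:=\int_{\mathcal T}\varsigma_n^2$. Remove the drift in (S.9) by Girsanov's theorem. This is valid because a continuous Gaussian drift satisfies Novikov's condition on short intervals. Under the new measure,
$$
\mathbb Z=\mathbb Z(\underline\tau)+c_n\mathsf B_1\circ T_n
$$
for a standard Brownian motion $\mathsf B_1$ on $[0,1]$.

In this clock, $\mathsf X$ solves a linear stochastic differential equation with uniformly convergent coefficients. It is driven by $\mathsf B_1$ and an independent Brownian motion, and it starts from an independent Gaussian vector $(\mathsf X(\underline\tau),\Upsilon)$ with convergent covariance. Use the same driving variables for all $n$. Then $t$ converges uniformly in probability. The density of the original measure converges in probability and, by Scheffé's lemma, in $L^1$.

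Seen from its maximum, $\mathsf B_1$ consists of two Brownian meanders, independent given the location of the maximum (Denisov, 1984). A meander of length $\lambda$ has density $\sqrt{\pi\lambda/2}/\mathsf R(\lambda)$ with respect to the Bessel process on $[0,\lambda]$ (Imhof, 1984). After one more change of measure, which does not depend on $n$, we may therefore write
$$
\max\mathbb Z-\mathbb Z(\tau)=c_n\mathsf R_0\{T_n(\tau)-y_0\}.
$$
Here $y_0$ is uniform on $(0,1)$, and $\mathsf R_0$ is an independent two-sided Bessel process. In particular, the maximizer is unique and interior.

The rescaled process $\varepsilon^{-1}\mathsf R_0(\delta\,\cdot)$ is again a two-sided Bessel process. It is asymptotically independent of every fixed random element on this space. Indeed, $\mathsf R_0$ is the norm of a three-dimensional Brownian motion, which is asymptotically uncorrelated with its own rescaling. Asymptotic independence is preserved under densities that converge in $L^1$.

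On the event $\max\mathbb Z>-\min\mathbb Z$, it follows that
$$
\varepsilon^{-1}\{S-|\mathbb Z(\widehat\tau+\delta y)|\}\rightsquigarrow\varsigma(\widehat\tau)\mathsf R(y)
$$
locally uniformly and jointly with $t$, where $\mathsf R$ is independent of the limit of $t$. The complementary event is symmetric.

Almost surely, $\mathsf R(y)/|y|^{1/3}\to\infty$ as $|y|\to\infty$. The extremum of the opposite sign has a gap of order $\varepsilon^{-1}$ in probability. Let $\Xi_T$ be the part of $\Xi$ coming from blocks not contained in $[\widehat\tau\pm T\delta]$. Then $\Xi_T\to0$ in probability, as $n\to\infty$ and then $T\to\infty$.

*Step 4: the noise near the maximum.* Given $t$, the covariance of $y\mapsto\eta_b(\widehat\tau+\delta y)$ converges to (5). This is because two translates of an interval of length $\lambda$ overlap in length $(\lambda-|y-y'|)_+$. Tightness follows from (S.10). The conditional covariance of this process with $(t_0,\chi)$ is $O(\varepsilon\kappa^2)$, so they are independent in the limit.

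This proves the stated convergence when the supremum is restricted to $|y|\le T$. By (S.11), for any $x>0$, the restriction changes $R$ with conditional probability at most
$$
\Pr[|\eta_b(\widehat\tau)|>x\mid t]+e^{x+C\kappa^2}\Xi_T .
$$
Let $n$, $T$ and $x$ tend to infinity in that order. ∎

**Proof of Theorem 2.** By (4), Lemma S.4 applies with $\widetilde S_b=S_b+\varepsilon R_b$. The weight $\Lambda_b$ is a bounded function of $(z,S_1,\dots,S_B)$, almost surely continuous under the limiting law. Lemma S.5 gives joint convergence and uniform integrability. Hence
$$
\sum_b\mathrm E[\Lambda_bR_b]\to\mathscr A<\infty .
$$
Since $\nu^2=nh^{2p+3}$, the expansion follows.

For positivity, note that in the limit
$$
\varphi\int A_\tau f_\tau r^\top t(\tau)\,du=a_\tau^\top H_\tau t(\tau)=\mathbb Z(\tau).
$$
This is nonzero at $\widehat\tau$. By (5), $\eta(1)-\eta(0)$ is then a nondegenerate normal variable, independent of $\mathsf R(1)$.

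The supremum defining $\mathcal H$ is thus at least $\eta(0)$, and it exceeds $\eta(0)$ with positive probability. Since $\mathrm E\,\eta(0)=0$, we have $\mathcal H(\widehat\tau,t(\widehat\tau))>0$ almost surely. As $p_S>0$ on $(0,\infty)$, we conclude that $\mathscr A>0$. ∎

## S.3 Proof of Theorem 3

Fix $b$, and let $\mathbb W^\pm:=(\mathbb W_0\pm\mathbb W_b)/\sqrt2$. These are independent white noises satisfying the hypotheses of Lemma S.3. By (S.7),
$$
\sqrt ND_b/s=a_\tau^\top\Bigl\{\frac{\mathbb W^+(k[q_b^+])-\mathbb W^-(k[q_b^-])}{\sqrt2}-C_\tau\zeta_b\Bigr\}+\tilde O(N^{-1/3}).
$$
In particular, $\widehat S_b=S_b+\tilde O(\varepsilon)$, which proves the claim about the critical value.

Apply Lemma S.3 to $\mathbb W^\pm$ with the shears $q_b^\pm$. Given $\mathcal G$, the noise $(\check{\mathbb W}^+-\check{\mathbb W}^-)/\sqrt2$ has the same law as $\mathbb W_b$. Let $\widetilde S_b$ be the statistic $S$ in (2), computed from this noise and $\zeta_b^\perp$. Then
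$$
\widetilde S_b=\widehat S_b+\tilde O(N^{-1/3}),\qquad\widetilde S_b-S_b=\tilde O(\varepsilon),\qquad\mathrm E[\widetilde S_b-S_b\mid\mathcal G]=0. \tag{S.12}
$$
We make this construction for each $b$. The joint law of the $\widetilde S_b$ is not needed.

Let $\bar\Lambda_b$ be $\Lambda_b$ computed with every white noise replaced by its composition with $\Pi$. It is $\mathcal G$-measurable. By (S.5), the replacement changes each of $\mathbb Z_0,\dots,\mathbb Z_B$ by $\tilde O(N^{-1/6})$.

It also changes $\chi$ by $\tilde O(N^{-1/6})$. Indeed, $a_\tau$ is bounded in $C^2$, so $g_1$ has bounded variation in $v$ and $\|(\mathrm I-\Pi)g_1\|\le CJ^{-1/2}$.

The weight $\Lambda_b$ is a bounded Lipschitz function multiplied by indicators. By the bounded densities used in Lemma S.4, those indicators change with probability $\tilde O(N^{-1/6})$. Hence $\mathrm E|\Lambda_b-\bar\Lambda_b|=\tilde O(N^{-1/6})$. By (S.12),
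$$
\mathrm E[\Lambda_b(\widetilde S_b-S_b)]=\mathrm E[(\Lambda_b-\bar\Lambda_b)(\widetilde S_b-S_b)]=\tilde O(N^{-5/12}).
$$
The conclusion follows from Lemma S.4. ∎

## S.4 Proofs of the corollaries

**Proof of Corollary 1.** Let $\lambda:=h/h_{\mathrm{ce}}$. By Theorem 2, the coverage error equals
$$
\mathscr A(nh_{\mathrm{ce}})^{-1/4}\bigl\{\lambda^{-1/4}-\lambda^{2p+3}+o(\lambda^{-1/4}+\lambda^{2p+3})\bigr\},
$$
and $(nh_{\mathrm{ce}})^{-1/4}\asymp n^{-(2p+2)/(8p+13)}$. The term in braces is bounded exactly when $\lambda\asymp1$. It tends to zero exactly when $\lambda\to1$. ∎

**Proof of Corollary 2.** Attach to each observation an independent score, uniform on $[-1,1]$. Take $h=1$, $K=1$ on $[-1,1]$, $r=e=1$ and $w_i=1$. There is no Taylor remainder, so set $\nu=0$.

The preceding proofs use $h\to0$ only to control the Taylor remainders and to make the coefficients converge. Here the coefficients do not depend on $n$, so the proofs apply unchanged.

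We have $A_\tau=\varsigma(\tau)=Q'(\tau)/s(\tau)$ and $|f_{\widehat\tau}\,t(\widehat\tau)|=S/\varsigma(\widehat\tau)$. Brownian scaling in (5) gives $\mathcal H=\mathcal H_1\{S\varsigma(\widehat\tau)\}^{1/2}$, which is the stated formula. ∎
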